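# Policy Gradient Estimation in Semi-Markov Decision Problems with Slow Mixing and Heavy-Tailed Sojourn Times: Optimal Approximation and Estimation Errors

Claude

*Autonomous unpublished manuscript*

**SUMMARY** Vien, Lee and Chung bounded the approximation and estimation errors of GSMDP, a single-path gradient estimator for semi-Markov decision processes (SMDPs). They assume exponential mixing and bounded, known mean sojourn times. After $T$ transitions, their bounds give a total error of order $T^{-1/4}$ at best. We assume only that the embedded chain mixes on average at rate $(\tau/j)^a$ in $j$ steps, and that the observed sojourn times have tail index $p>1$. We prove that the minimax error for the true gradient has order
$$\sqrt\tau\left(\frac{\tau}{T}\right)^{\gamma},\qquad \gamma=\min\left\{\frac{a}{2a+1},\ \frac{a(1-1/p)-1/2}{a+1}\right\},$$
whenever $\gamma>0$. The upper and lower bounds match up to constants. If $\gamma\le0$, no estimator is uniformly consistent. The optimal algorithm thresholds block rewards on dyadic time scales. When $1/a+2/p<1$, every estimator that multiplies the rewards by a trace computed from the scores has a strictly worse exponent.

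***key words:*** *semi-Markov decision processes, policy gradient, polynomial mixing, heavy tails, minimax error bounds*

## 1. Introduction

Consider an SMDP with finitely many states and actions. At decision epoch $t$ the state is $x_t$, and an action $u_t$ is drawn with probability $\mu(x_t,u_t,\theta)$, where $\theta\in\mathbb R^K$. The sojourn time $s_t$ and the next state $x_{t+1}$ are then drawn from a joint law that depends only on $(x_t,u_t)$. Every mean sojourn time $\bar\tau(i,u)$ is positive and finite. During the sojourn, reward accrues at rate $g_t=g(x_t,u_t)$.

Let $P$ be the transition matrix of the embedded chain $(x_t)$, and $\pi$ its stationary distribution. Expectations refer to the stationary process. The average reward per unit time is
$$J(\theta)=\frac{E[s_0g_0]}{m},\qquad m=E[s_0].\tag{1}$$
The task is to estimate $\nabla J(\theta)$ at a fixed $\theta$ from $T$ consecutive transitions. The model is unknown, but the scores
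$$\psi_t=\frac{\nabla\mu(x_t,u_t,\theta)}{\mu(x_t,u_t,\theta)}$$
are available. They satisfy $E[\psi_t\mid x_t]=0$.

### 1.1 Assumptions

**Assumption 1:** The embedded chain is a unichain for every $\theta$.

**Assumption 2:** The policy is differentiable in $\theta$, $\|\psi_t\|_\infty\le B$, and $|g_t|\le C$.

**Assumption 3:** For some $p\in(1,\infty]$ and $\kappa\ge1$, we have $\Pr(s_0>\kappa my)\le y^{-p}$ for all $y>1$.

**Assumption 4:** For some $a>0$ and some integer $\tau\ge1$,
$$d(j):=\sum_i\pi_i\,\|P^j(i,\cdot)-\pi\|_{TV}\le(\tau/j)^a\qquad(j\ge1).$$

The first two assumptions are those of Vien, Lee and Chung [1]. Assumption 3 allows infinite variance. If the means $\bar\tau(i,u)\le\nu$ are known, as in [1], we may use them in place of $s_t$. Then $p=\infty$ and $\kappa=\nu/m$.

The $\chi^2$ mixing bound $ce^{-j/\tau^*}$ of [1, Theorem 3] implies Assumption 4 for every $a$, with $\tau=\lceil\tau^*(a+\log^+c)\rceil$. On the other hand, Appendix D contains chains with $\tau=1$ whose worst-case mixing times are arbitrarily large.

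We take $x_0\sim\pi$. For another initial law, discard $n_1$ transitions and add the total variation distance between the law of $x_{n_1}$ and $\pi$ to the failure probability.

The notation $\lesssim$ hides a constant depending only on $(a,p,\kappa)$. In particular, no constant depends on the number of states.

## 2. Policy Gradient SMDP

GSMDP adapts the discounted trace of Baxter and Bartlett [2], and its analysis in [1] follows [3]. For a small discount rate $\beta$, the approximation bound in [1] has order $\beta$, and the estimation bound has order at least $1/(\beta\sqrt T)$. Their sum is at least of order $T^{-1/4}$. The quantity differentiated in [1] is the reward per transition. It is the special case of (1) with unit sojourn times and reward $g\bar\tau$.

Sensitivity formulas and gradient algorithms for the ratio (1) appear in [4] and [5]. For chains that contract in total variation, Johari, Peng and Xing [6] bound the truncation bias and variance of a trace of finite length. Their bounds give $T^{-1/2}$ up to a logarithm for bounded rewards. The estimators in [7] and [8] are analyzed under geometric ergodicity. We know of no earlier minimax result for gradient estimation under Assumptions 3 and 4.

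Define
$$\alpha=\frac{a+1}{1+a/p},\qquad \gamma_1=\frac{a}{2a+1},\qquad \gamma_2=\frac{a(1-1/p)-1/2}{a+1}=1-\frac1\alpha-\frac1{2(a+1)},$$
and $\gamma=\min\{\gamma_1,\gamma_2\}$. Note that $\alpha>1$, and that $\alpha>2$ exactly when $1/a+2/p<1$. Our main result, Theorems 3 and 4, is that $BC\sqrt\tau(\tau/T)^\gamma$ is the optimal error.

We begin by splitting the gradient over time scales. Let $f_t$ be a function of $(x_t,u_t,s_t)$ that does not depend on $\theta$ and grows at most linearly in $s_t$. For $l=1,2,4,\dots$, cut time into blocks of $L=l\tau$ transitions. Let $\Psi^l_i$ and $R^l_i$ be the sums of $\psi_t$ and $f_t$ over block $i$, and put
$$z^l_i=\Psi^l_{i-2}+\tfrac12\Psi^l_{i-3}.$$

**Theorem 1:** Under Assumptions 1–4, the gradient $\Gamma(f)=\nabla_\theta E_\theta[f_0]$ satisfies
$$\Gamma(f)=\frac1\tau E\big[(\Psi^1_{i-1}+\Psi^1_i)R^1_i\big]+\sum_{l=1,2,4,\dots}\frac1{l\tau}E\big[z^l_iR^l_i\big].\tag{2}$$

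The proof is in Appendix A. It rearranges the classical likelihood ratio formula into a telescoping sum, as in multilevel Monte Carlo [9].

The trace $z^l_i$ and the reward $R^l_i$ are separated by a full block, so they are nearly independent. At large scales, block rewards of ordinary size add little to (2) but much to the variance. We remove them with the soft threshold
$$\operatorname{soft}(R,y)=\operatorname{sign}(R)(|R|-y)_+.$$
Level-dependent thresholding is borrowed from the wavelet estimators of Donoho and Johnstone [10].

For a path of $n\tau$ transitions, let
$$l_0=n^{1/(2a+1)},\qquad l_1=n^{1/(a+1)}.$$
Put $y_l=0$ for $l<l_0$. For $l=l_0^{1-\lambda}l_1^{\lambda}$ with $0\le\lambda\le1$, put $y_l=w_l\bar y_l$, where
$$\bar y_l=l_0^{(1-\lambda)/2}n^{\lambda/\alpha},\qquad w_l=\big(1+\log_2\min\{l/l_0,\,l_1/l\}\big)^{-2}.\tag{3}$$

**Algorithm 1: Thresholded multiscale gradient estimate**

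1. Given: $a,p,\tau,C$, a pilot path and a main path, each of $n\tau$ transitions.
2. On the pilot path compute $\hat m=\sum s_t/(n\tau)$ and $\hat J=\sum s_tg_t/\sum s_t$.
3. On the main path put $f_t=s_t(g_t-\hat J)/\hat m$ and form the block sums.
4. Return
$$\Delta=\operatorname*{avg}_i\frac{(\Psi^1_{i-1}+\Psi^1_i)R^1_i}{\tau}+\sum_{\text{dyadic }l\le l_1}\operatorname*{avg}_i\frac{z^l_i\,\operatorname{soft}(R^l_i,\,C\tau y_l)}{l\tau}.$$
At scale $l$, the average is over $4\le i\le\lfloor n/l\rfloor$.

The algorithm makes one pass and stores $O(K\log n)$ numbers.

## 3. Policy Gradient in Partially Observable SMDP

Suppose the controller sees only an observation $o_t$, whose law depends on $x_t$, and draws its action from $\mu(o_t,\cdot,\theta)$. Regard the pair $(o_t,u_t)$ as the action. This gives an SMDP of the form above, with score $\nabla\log\mu(o_t,u_t,\theta)$.

Algorithm 1 reads only $(\psi_t,g_t,s_t)$. Hence the upper bounds below hold unchanged under partial observation, with Assumption 4 imposed on the hidden chain. The lower bounds hold even when the state is observed.

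## 4. Approximation Error

On an arbitrary event of probability $v$, a sum of $L$ scores can have size $B\sqrt{L\log(1/v)}$. The next lemma shows that mixing removes this logarithm for events determined by the final state, down to probability $(\tau/L)^a$. This is what makes our bounds exact in order.

**Lemma 1:** Let Assumptions 1, 2 and 4 hold with $a>1/2$. Let $L\ge\tau$, and let $\Psi$ be one coordinate of $\sum_{t<L}\psi_t$. For every function $\phi$ from the states to $[0,1]$,
$$E\Big[e^{|\Psi|/(4B\sqrt L)}\phi(x_L)\Big]\lesssim E[\phi(x_L)]+(\tau/L)^a.$$

The proof is in Appendix A.

For fixed pilot values $(\hat m,\hat J)$, let $\bar\Delta$ be the expected output of Algorithm 1 on an independent stationary main path.

**Theorem 2:** Let Assumptions 1–4 hold with $\gamma>0$, and let $n$ exceed a constant depending on $(a,p,\kappa)$. There is a set of *good* pilot values, of probability at least $7/8$, on which
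$$\|\bar\Delta-\nabla J\|_\infty\lesssim BC\sqrt\tau\,n^{-\gamma}.$$

The proof is in Appendix B. Unlike the approximation bounds of [1], this one involves no eigenvector condition number, smallest stationary probability, or norm of $\nabla\pi$.

## 5. Estimation Error

To raise the confidence level we use the standard median device; see, for example, [13].

**Algorithm 2: Median of multiscale estimates**

1. Given: $T$ transitions and an integer $k\ge1$. Put $n=\lfloor T/(4k\tau)\rfloor$.
2. Take $4k$ consecutive segments of $n\tau$ transitions, and discard every second segment.
3. Arrange the rest in $k$ pairs, and run Algorithm 1 on each pair.
4. Return the coordinatewise median $\Delta^*$.

**Theorem 3:** Let Assumptions 1–4 hold with $\gamma>0$. There are constants $c_0,c$, depending only on $(a,p,\kappa)$, such that for $T\ge c_0k\tau$,
$$\Pr\left(\|\Delta^*-\nabla J\|_\infty>cBC\sqrt\tau\Big(\frac{k\tau}{T}\Big)^{\gamma}\right)\le Ke^{-k/8}+2k\Big(\frac{8k\tau}{T}\Big)^a.$$

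The proof is in Appendix C. The bound includes both errors, since it compares the output with $\nabla J$ itself.

For bounded sojourn times, $\gamma>1/4$ as soon as $a>1$. Thus polynomial mixing already gives a better rate than [1] obtains from exponential mixing. Under the hypotheses of [1, Theorem 3], every exponent below $1/2$ is attained. In that special case we claim no improvement on the exponent given by truncation [6].

The next theorem shows that the rate cannot be improved under Assumptions 1–4.

**Theorem 4:** Fix $a>0$, $p\in(1,\infty]$ and $\kappa\ge1$. There is $c'>0$ with the following property. Let $\tau\ge1$, $0<\delta\le1/8$ and $T\ge\tau\log(1/\delta)$. For every estimator $\Delta$ based on the observed states, actions, rewards and sojourn times, some finite SMDP satisfying Assumptions 1–4, with $K=1$, has
$$\Pr\left(|\Delta-\nabla J|\ge c'BC\sqrt\tau\Big(\frac{\tau\log(1/\delta)}{T}\Big)^{\gamma}\right)>\delta.$$

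Take $K=1$ and $k=\lceil8\log(2/\delta)\rceil$ in Theorem 3. For $\gamma>0$, large $T/\tau$, and $(\tau/T)^{a/2}\le\delta\le1/8$, the two theorems then match in $B$, $C$, $\tau$, $T$ and $\delta$. For $\gamma\le0$, the lower bound does not tend to zero.

Finally, we show that no choice of discount rate, truncation length or other filter can replace the threshold.

**Theorem 5:** Let $a'=a(1-1/p)>1/2$ and $B=C=K=1$. Consider an estimator
$$\Delta=\frac1{mT}\sum_{t<T}z_t\,s_t(g_t-J),$$
where the $z_t$ are arbitrary functions of $(\psi_0,\dots,\psi_{T-1})$, and the true $m$ and $J$ are supplied. On some SMDP satisfying Assumptions 1–4 with $\tau=1$, with probability at least $1/11$,
$$|\Delta-\nabla J|\gtrsim T^{-(1/2-1/(4a'))}.$$

Theorems 4 and 5 are proved in Appendix D.

The exponent $1/2-1/(4a')$ is always below $\gamma_1$, and it is below $\gamma_2$ exactly when $1/a+2/p<1$. Throughout that region, Algorithm 2 beats all such trace estimators by a power of $T$. For example, when $a=2$ and $p=\infty$, it attains $T^{-2/5}$, whereas traces cannot improve on $T^{-3/8}$.

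## 6. Conclusion

We have determined the minimax error of single-path gradient estimation in finite SMDPs with polynomial mixing and power-law sojourn times. Uniformly consistent estimation is possible exactly when $1/p+1/(2a)<1$. The exponent $\gamma_1$ comes from weak, long-delayed effects hidden in reward noise. The exponent $\gamma_2$ comes from long episodes that the path never visits.

The algorithm needs valid values of $a$, $p$ and $\tau$, and the minimax statement ranges over all finite state spaces. We have not treated adaptation to unknown parameters, the best rate for a fixed number of states, or the sharp dependence on $\kappa$.

## Appendix A: Proofs of Theorem 1 and Lemma 1

In Appendices A–C we treat one coordinate and rescale so that $B=C=m=1$.

Two random variables are *$j$ apart* if one depends on the path up to $x_t$ and the other on the path from $x_{t+j}$ onward. By the Markov property, their joint law is within $d(j)$ of the product law in total variation. Write $Q_U(v)=\inf\{y\ge0:\Pr(|U|>y)\le v\}$. We use four standard facts. The first follows directly from the total variation bound, and the others can be found in [12].

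* **(F1)** If $U,V$ are $j$ apart and $|U|\le y$, then $E|E[U\mid V]-EU|\le2y\,d(j)$.
* **(F2)** *Rio's inequality.* If $U,V$ are $j$ apart, then $|\operatorname{Cov}(U,V)|\le2\int_0^{d(j)}Q_UQ_V$.
* **(F3)** *Berbee's coupling.* Functions of successive time intervals that are $j$ apart can be coupled with independent copies. Each differs from its copy with probability at most $d(j)$.
* **(F4)** *Bennett's inequality.* A sum $S$ of independent centered variables, bounded by $y$ and with total variance $V$, satisfies $\Pr(|S|\ge qy)\le2\big(eV/(qy^2)\big)^q$ for $q>0$.

**Proof of Theorem 1:** Let $V$ solve the Poisson equation $V(i)=E[f_0-Ef_0+V(x_1)\mid x_0=i]$ at $\theta$. For any $\theta'$,
$$E_{\theta'}f_0-E_\theta f_0=\sum_{i,u}\pi_i(\theta')\big(\mu(i,u,\theta')-\mu(i,u,\theta)\big)E[f_0+V(x_1)\mid i,u].$$
Continuity of $\pi$ gives $\Gamma(f)=E[\psi_0(f_0+V(x_1))]$. The recurrent class is aperiodic because $d(j)\to0$. Expanding $V$ on it gives the absolutely convergent series $\Gamma(f)=\sum_{j\ge0}E[\psi_0f_j]$.

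A score is uncorrelated with all earlier rewards. Therefore
$$A_l:=\frac1{l\tau}E[(\Psi^l_{i-1}+\Psi^l_i)R^l_i]\longrightarrow\Gamma(f).$$
Put $e_j=E[\Psi^l_{i-j}R^l_i]$. Then $l\tau A_l=e_0+e_1$ and $2l\tau A_{2l}=2(e_0+e_1+e_2)+e_3$. Hence $A_{2l}-A_l=(e_2+e_3/2)/(l\tau)$, and summing gives (2). □

**Proof of Lemma 1:** We use a self-improving tail inequality, in the spirit of the good-$\lambda$ method [11]. Let $\epsilon=\pm1/(4\sqrt L)$, and define
$$\rho_t=E\Big[\prod_{j<t}(1+\epsilon\psi_j)\,\Big|\,x_t\Big],\qquad \eta_t=\rho_t-1.$$
Then $\rho_t\ge0$ and $E\rho_t=1$. The Markov property gives $\rho_{t+1}=E[\rho_t(1+\epsilon\psi_t)\mid x_{t+1}]$. Put
$$G(y)=\max_{t\le L}E(|\eta_t|-y)_+,\qquad V=\max_{t\le L}E[\rho_t^2;\ \rho_t>2].$$
Since $e^{\epsilon\Psi}\le e^{1/16}\prod_{j<L}(1+\epsilon\psi_j)$ and $E[\rho_L\phi]\le\frac32E\phi+G(1/2)$, it suffices to prove, for both signs of $\epsilon$,
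$$G(1/2)\lesssim(\tau/L)^a.\tag{A.1}$$

*Step 1: large values.* Let $\Phi(x)=(x-3)_+^2$. If $\rho_t\le2$, then $\rho_t(1+\epsilon\psi_t)\le3$. Jensen's inequality, Taylor's formula and $E[\psi_t\mid x_t]=0$ therefore give
$$E\Phi(\rho_{t+1})\le E\Phi(\rho_t)+\epsilon^2V.$$
Thus $E\Phi(\rho_t)\le V/16$ for $t\le L$. Using $x^2\le2\Phi(x)+18$ and $\Pr(\rho_t>2)\le2G(1/2)$, we obtain
$$V\le42\,G(1/2),\qquad G(Y)\le\frac{V}{4Y}\le\frac{11\,G(1/2)}{Y}\quad(Y\ge1).\tag{A.2}$$

*Step 2: a recursion.* Let $2|\epsilon|\le y\le1/2$, let $Y>0$, and let $k\ge1$ be an integer. We claim that
$$G(6y)\le\frac{8k\epsilon^2}{y^2}G(y)+2Y(\tau/k)^a+2G(Y).\tag{A.3}$$
Fix $t\le L$ and put $t_0=\max\{t-k,0\}$. For $t_0\le j\le t$, let $\eta_j^\circ=E[\eta_{t_0}\mid x_j]$ and $\zeta_j=\eta_j-\eta^\circ_j$. Then
$$\zeta_{t_0}=0,\qquad \zeta_{j+1}=E[\zeta_j+\epsilon\psi_j\rho_j\mid x_{j+1}].$$
Jensen's inequality gives $E(|\eta_j^\circ|-y)_+\le G(y)$, so $\Pr(|\zeta_j|>4y)\le2G(y)/y$.

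Now take $\Phi(x)=(|x|-5y)_+^2$. When $|\zeta_j|\le4y$ and $\rho_j\le2$, the step stays in the set where $\Phi=0$. As in Step 1,
$$E\Phi(\zeta_t)\le k\epsilon^2\big(8G(y)/y+V\big)\le29k\epsilon^2G(y)/y.$$
Since $(|x|-6y)_+\le\Phi(x)/(4y)$, the first term of (A.3) bounds $E(|\zeta_t|-6y)_+$.

If $t_0=0$, then $\eta_t^\circ=0$. Otherwise, clip the centered variable $\eta_{t_0}$ at $\pm Y$ and apply (F1). This gives $E|\eta_t^\circ|\le2Yd(k)+2G(Y)$, and (A.3) follows.

*Step 3: solving the recursion.* Let $A=\sup_{0<y\le1/2}y^{2a-1}G(y)$, which is finite. For $M\ge4$ and $y\le1/2$,
$$y^{2a-1}G(My)\le e_MA,\qquad e_M=M^{1/2-a}+22M^{-1/2}.\tag{A.4}$$
Indeed, if $\sqrt My\le1/2$, use $G(My)\le G(\sqrt My)$. Otherwise $My\ge\sqrt M/2\ge1$, and (A.2) applies.

Fix $M$, depending only on $a$, so that $6^{2a-1}(8/M+2e_M)\le1/2$. Put $y_*=|\epsilon|\sqrt{M\tau}$. If $y_*>1/12$, then $\tau/L\gtrsim1$ and (A.1) is trivial. Assume $y_*\le1/12$.

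For $y_*\le y\le1/12$, apply (A.3) with $Y=My$ and $k=\lfloor y^2/(M\epsilon^2)\rfloor$. Here $\tau/k\le2y_*^2/y^2$, so
$$y^{2a-1}G(6y)\le(8/M+2e_M)A+2^{a+1}My_*^{2a}.$$
For $y<y_*$, the same bound follows from $G(6y)\le My_*+G(My_*)$ and (A.4). Multiplying by $6^{2a-1}$ and taking the supremum gives $A\le A/2+O(y_*^{2a})$. This proves (A.1). □

## Appendix B: Proof of Theorem 2

Since $\gamma>0$, we have $a>1/2$, so Lemma 1 applies. For an integer $l\ge1$, write
$$L=l\tau,\qquad b=l^{-a},\qquad h=l^{1+a/p},$$
so that $lh^{-\alpha}=b$ and $hb^{1/p}=l$. Let $\omega_l=\log(el)$ if $\alpha=2$, and $\omega_l=1$ otherwise. Put $\sigma_l=l^{1/\alpha}+\sqrt{l\omega_l}$. The ratio $\sigma_l/l$ is nonincreasing, and $\sigma_n/n\lesssim n^{-\gamma}$.

In the next two lemmas, assume
$$|f_t|\le4(s_t+1),\qquad l\,|Ef_0|\lesssim\sigma_l,\tag{B.1}$$
and let $X=R^l_i/\tau$. The first lemma is a Fuk–Nagaev inequality, proved by the method of [12, Chapter 6].

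**Lemma 2:** We have $Q_X(v)\lesssim lv^{-1/p}$. For each fixed $q\ge1$ and all $0<y\le h$,
$$\Pr(|X|>y)\lesssim ly^{-\alpha}+(l\omega_l/y^2)^q,\tag{B.2}$$
where the constant may also depend on $q$.

**Proof:** Assumption 3 gives $Q_{f_0}(v)\lesssim v^{-1/p}$. Hence $E[|X|;\mathcal E]\lesssim l\Pr(\mathcal E)^{1-1/p}$ for every event $\mathcal E$. Taking $\mathcal E=\{|X|>y\}$ proves the first claim.

Inequality (B.2) is trivial for $y\lesssim\sigma_l$. We may therefore center $X$ and assume $y\ge1$. Put $j=\lceil y^{1/(1+a/p)}\rceil\le l$ and $M=j^{a/p}$. Then $jM\asymp y$ and $j^{-a-1}\asymp y^{-\alpha}$.

Clip $f_t$ at $Q_{f_0}(j^{-a})\lesssim M$. The removed part has mean absolute value $\lesssim Mj^{-a}$. Its centered contribution to $X$ thus exceeds $y$ in absolute value with probability $\lesssim lMj^{-a}/y\asymp ly^{-\alpha}$.

Cut the clipped sum into pieces of $j\tau$ terms. By (F3), the odd pieces can be made independent, and so can the even pieces, at a total cost $\lesssim lj^{-a-1}$ in probability. After centering and division by $\tau$, each piece is $\lesssim y$ in absolute value.

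Within a piece, the number of lags whose mixing coefficient exceeds $v$ is $\lesssim\tau\min\{j,v^{-1/a}\}$. By (F2), the variances of the pieces sum to at most a constant times
$$l\int_0^1\min\{j,v^{-1/a}\}\min\{M,v^{-1/p}\}^2\,dv\lesssim l(y^{2-\alpha}+\omega_l).$$
By (F4), for a constant $c_q$,
$$\Pr(|X|>c_qy)\lesssim ly^{-\alpha}+(ly^{-\alpha})^q+(l\omega_l/y^2)^q.$$
The middle term can be dropped because probabilities are at most one. Rescaling $y$ finishes the proof. □

Let $\xi=|z^l_i|/\sqrt L$. Suppose $0\le Y\le y$ depends only on the path from the end of block $i-2$ onward. Apply Lemma 1 to each of the two score blocks, taking $\phi$ to be the conditional mean of $Y/y$ given the state at the end of that block. For each fixed $r\ge1$, this gives
$$E[\xi^rY]\lesssim EY+by.\tag{B.3}$$
For the first term of (2), we instead take $l=1$ and $\xi=|\Psi^1_{i-1}+\Psi^1_i|/\sqrt\tau$. Then (B.3) holds for every $0\le Y\le y$, since $b=1$ and $E\xi^r\lesssim1$.

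Fix $r>\max\{\alpha,4a\}$ such that $\vartheta:=1/p+1/r<1$ and $1/a+2\vartheta\ne1$.

**Lemma 3:** We have $\Pr(|X|>h)\lesssim b$, and $Q_{\xi X}(v)\lesssim h(b/v)^\vartheta$ for $0<v\le b$.

**Proof:** Let $X^\flat=\min\{|X|,h\}$. Integrating (B.2) with $q=r$ gives
$$E(X^\flat)^r\lesssim lh^{r-\alpha}+(l\omega_l)^{r/2}\lesssim bh^r,$$
because $bh^r\ge l^{3r/4}$. Markov's inequality proves the first claim.

By (B.3), $E(\xi X^\flat)^r\lesssim bh^r$. Hence $Q_{\xi X^\flat}(v)\lesssim h(b/v)^{1/r}$. Also $\xi|X|=\xi X^\flat\max\{1,|X|/h\}$, and $Q_X(v)/h\lesssim(b/v)^{1/p}$ by Lemma 2. Now use $Q_{UV}(v)\le Q_U(v/2)Q_V(v/2)$. □

**Proof of Theorem 2:** We bound the effects of thresholding, of omitting large scales, and of the pilot.

*Thresholding.* Let $Y$ be $X$ clipped at $\pm y$, so that $X-\operatorname{soft}(X,y)=Y$. Let $x$ be the state at the end of block $i-2$, and put $\phi=E[Y\mid x]-EY$. Then $|\phi|\le2y$, and $E|\phi|\le2yb$ by (F1). Since $Ez^l_i=0$, the Markov property and (B.3) give
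$$\frac\tau L\big|E[z^l_iY]\big|=\frac\tau L\big|E[z^l_i\phi]\big|\lesssim\sqrt\tau\,y\,l^{-a-1/2}.\tag{B.4}$$
By (3),
$$\bar y_l\,l^{-a-1/2}=n^{-(1-\lambda)\gamma_1-\lambda\gamma_2}\le n^{-\gamma}.$$
The weights $w_l$ have a bounded sum over dyadic $l$. Thresholding therefore changes (2) by $\lesssim\sqrt\tau\,n^{-\gamma}$.

*Omitted scales.* Suppose $|f_t|\le4s_t$. Centering $f$ changes no term of (2), and it ensures (B.1) for all $l$. Lemma 3 gives $E[\xi|X|;\ |X|>h]\lesssim hb$. Together with (B.4) at $y=h$, this yields
$$\frac1L\big|E[z^l_iR^l_i]\big|\lesssim\sqrt\tau\,l^{1/2-a(1-1/p)}=\sqrt\tau\,l^{-(a+1)\gamma_2}.$$
The sum over dyadic $l>l_1$ is $\lesssim\sqrt\tau\,n^{-\gamma_2}$.

Summing over all $l$, and bounding the first term of (2) by Lemma 3, also shows $|\Gamma(f)|\lesssim\sqrt\tau$. Taking $f_t=s_t$ and $f_t=s_t(g_t-J)$, with $J$ held fixed, gives
$$|\nabla m|+|\nabla J|\lesssim\sqrt\tau.\tag{B.5}$$

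*The pilot.* Apply Lemma 2 with $l=n$ to the centered variables $s_t-1$ and $s_t(g_t-J)$. For large $n$, with probability at least $7/8$,
$$\hat m\ge1/2,\qquad |\hat m-1|+|\hat J-J|\lesssim\sigma_n/n.$$
Call such values good. For them, $f_t=s_t(g_t-\hat J)/\hat m$ satisfies $|f_t|\le4s_t$, and (B.1) holds for all $l\le n$. Moreover,
$$\Gamma(f)=\frac{\nabla J+(J-\hat J)\nabla m}{\hat m}.$$
By (B.5), $|\Gamma(f)-\nabla J|\lesssim\sqrt\tau\,n^{-\gamma}$. Adding the three bounds proves the theorem. □

## Appendix C: Proof of Theorem 3

Put $v_1=l_1^{-a}=l_1/n$. We take $n$ large enough that $n/l_1\ge8$.

**Lemma 4:** Let $l\le l_1$. Let $(W_i)$ be stationary, with $W_i$ a function of blocks $i-3,\dots,i$ at scale $l$. Let $\bar W$ be its average over $4\le i\le\lfloor n/l\rfloor$, and $Q=Q_{W_i}$. Then
$$E|\bar W-E\bar W|\lesssim\int_0^{v_1}Q(v)\,dv+\left(\frac1n\int_{v_1}^1(l+v^{-1/a})Q(v)^2\,dv\right)^{1/2}.$$

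**Proof:** Clipping $W_i$ at $\pm Q(v_1)$ costs at most $2\int_0^{v_1}Q$. Form groups of $j=\lceil l_1/l\rceil+3$ consecutive terms. Alternate groups are at least $l_1\tau$ apart. By (F3), making the groups of each parity independent costs $\lesssim v_1Q(v_1)$ in mean absolute value.

By (F2), the contribution of either parity to the average then has variance at most a constant times
$$\frac ln\int_0^1\min\{j,\,1+v^{-1/a}/l\}\min\{Q(v),Q(v_1)\}^2\,dv.$$
The range $v\le v_1$ contributes $\lesssim(l_1/n)v_1Q(v_1)^2=(v_1Q(v_1))^2$. Since $v_1Q(v_1)\le\int_0^{v_1}Q$, the lemma follows. □

**Proof of Theorem 3:** Fix good pilot values and an independent main path. We first prove
$$E|\Delta-\bar\Delta|\lesssim\sqrt\tau\,n^{-\gamma}.\tag{C.1}$$

*One scale.* The term of $\Delta$ at scale $l$ is $\sqrt{\tau/l}\,\bar W$, where $W_i=z^l_i\operatorname{soft}(X,y_l)/\sqrt L$. The first term of $\Delta$ is handled in the same way, with $l=1$ and threshold zero. Put $E_l=l^{-1/2}E|\bar W-E\bar W|$.

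We apply Lemma 4 and split the range of $v$ at $v_1$ and $b$. Note that $|W_i|\le\xi|X|$. On $(0,v_1]$, Lemma 3 gives
$$l^{-1/2}\int_0^{v_1}Q\lesssim l^{-1/2}hv_1(b/v_1)^\vartheta=n^{-\gamma_2}(l/l_1)^{1/2-a/r}\le n^{-\gamma_2}(l/l_1)^{1/4}.$$

On $[v_1,b]$ we have $l\le v^{-1/a}$. Since $1/a+2\vartheta\neq1$, integrating the bound of Lemma 3 gives
$$\frac1n\int_{v_1}^bv^{-1/a}Q^2\lesssim\big(hv_1(b/v_1)^\vartheta\big)^2+\frac{lbh^2}{n}.$$

On $[b,1]$ we have $v^{-1/a}\le l$. Put $Y=(X^\flat-y_l)_+$. By (B.3) and Lemma 3,
$$\int_b^1Q^2\le E(\xi Y)^2+Q(b)^2\Pr(|X|>h)\lesssim EY^2+bh^2.$$

Let $y'_l=\max\{1,y_l\}$. Checking the endpoints $l_0$ and $l_1$ in (3) shows that
$$l^{3/2}/l_0\le\bar y_l\le h\qquad(l_0\le l\le l_1).\tag{C.2}$$
Here we used $n^{1/\alpha}=l_1^{1+a/p}$ and $l_0\ge\sqrt{l_1}$. Integrating (B.2) with $q=2$, and using $bh^2=lh^{2-\alpha}$, gives $EY^2+bh^2\lesssim G_l+H_l$, where
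$$G_l=l\omega_l\min\{1,\,l\omega_l/y_l^2\},\qquad H_l=l\int_{y'_l}^{2h}y^{1-\alpha}\,dy.$$
The minimum is read as $1$ when $y_l=0$. Altogether,
$$E_l\lesssim n^{-\gamma_2}(l/l_1)^{1/4}+\sqrt{G_l/n}+\sqrt{H_l/n}.\tag{C.3}$$

*Summing over scales.* The first term of (C.3) sums to $\lesssim n^{-\gamma_2}$.

For $l<l_0$ we have $G_l\le l\omega_n$. For $l\ge l_0$, (C.2) gives
$$\sqrt{G_l/n}\le\omega_nw_l^{-1}\sqrt{l_0/n}\,\sqrt{l_0/l}.$$
Thus the second term sums to $\lesssim\omega_n\sqrt{l_0/n}=\omega_nn^{-\gamma_1}$. This is $\lesssim n^{-\gamma}$, because $\gamma_2<\gamma_1$ when $\alpha=2$.

For the third term, first let $\alpha\le2$. We have $h\le n^{1/\alpha}$, and (3) gives $\log(2h/y'_l)\lesssim\log(el_1/l)$. Therefore
$$\sqrt{H_l/n}\lesssim n^{-\gamma_2}\sqrt{(l/l_1)\log(el_1/l)},$$
which sums to $\lesssim n^{-\gamma_2}$.

Now let $\alpha>2$, so that $H_l\lesssim l(y'_l)^{2-\alpha}$. The scales $l<l_0$ contribute $\lesssim n^{-\gamma_1}$. For $l\ge l_0$,
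$$\sqrt{H_l/n}\lesssim w_l^{1-\alpha/2}\big(n^{-\gamma_1}l_0^{-(\alpha-2)/4}\big)^{1-\lambda}\big(n^{-\gamma_2}\big)^\lambda\le w_l^{1-\alpha/2}\,n^{-\gamma}(l/l_1)^{c_2}$$
for a constant $c_2>0$. Since $w_l^{-1}\lesssim\log^2(el_1/l)$, these terms sum to $\lesssim n^{-\gamma}$. This proves (C.1).

*The median.* By (F3), the $2k$ retained segments can be replaced by independent ones, except on an event of probability at most $2kn^{-a}\le2k(8k\tau/T)^a$.

For independent segments, Theorem 2, (C.1) and Markov's inequality show that each pair has error $\lesssim\sqrt\tau\,n^{-\gamma}$ with probability at least $3/4$. By Hoeffding's inequality, the median fails with probability at most $e^{-k/8}$. A union bound over the $K$ coordinates finishes the proof. □

## Appendix D: Proofs of Theorems 4 and 5

By scaling, take $B=C=1$. The actions are $\pm1$, with $\mu(i,u,\theta)\propto e^{\theta u/2}$ in every state. We work at $\theta=0$, where $\psi_t=u_t/2$.

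**A delay device.** Fix an integer $l\ge1$ and a small constant $c_1>0$ depending only on $a$. Put $L=l\tau$ and $\chi=c_1l^{-a}/L$. At each epoch a signal occurs independently with probability $\chi$. Let $t'\le t$ be the time of the latest signal.

* If $t-t'<L$, the device is *listening*. It stores $t-t'$ and $u_{t'}+\dots+u_{t-1}$.
* If $L\le t-t'<2L$, it is *paying*. It stores $t-t'$ and the output $D_t=\operatorname{sign}(u_{t'}+\dots+u_{t'+L-1})$.
* Otherwise it is in a single *idle* state.

Set $D_t=0$ when the device is not paying. This is a finite unichain, and its phase is independent of the actions. The stationary probability $w$ of paying lies in $[L\chi/2,L\chi]$. Also,
$$\partial_\theta E_\theta D_t=\frac w2E|u_1+\dots+u_L|\ge\frac{w\sqrt L}{4}.\tag{D.1}$$

Drive two copies, with independent stationary initial states, by the same signals and actions. They agree from time $2L$ onward. They agree from the start if both are idle, and this fails with probability at most $4L\chi$. For small $c_1$,
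$$4L\chi\le\tfrac12(\tau/j)^a\qquad(j\le4L).\tag{D.2}$$
In particular, the device satisfies Assumption 4.

**Proof of Theorem 4:** Put $k=\log(1/\delta)>2$ and $n=T/(k\tau)\ge1$. We give one construction for each exponent.

*The exponent $\gamma_2$.* We use an unobserved rare event, as in lower bounds for heavy-tailed means [13]. Take $l=\lceil n^{1/(a+1)}\rceil$. Let the sojourn time be $(L\chi)^{-1/p}$ while the device is paying, and $1$ otherwise. Then $m\in[1,2]$ does not depend on $\theta$, and Assumption 3 holds.

Compare the two models $g_t=D_t$ and $g_t=-D_t$. By (D.1), their gradients have opposite signs and magnitude at least
$$\frac{(L\chi)^{1-1/p}\sqrt L}{16}\gtrsim\sqrt\tau\,n^{-\gamma_2}.$$
Their observations coincide if no signal occurs in $(-2L,T]$. For small $c_1$, this event has probability at least
$$e^{-2\chi(T+2L)}\ge e^{-2c_1(k+2)}>2\delta.$$
In one of the two models, the error is therefore $\gtrsim\sqrt\tau\,n^{-\gamma_2}$ with probability greater than $\delta$.

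*The exponent $\gamma_1$.* Take $l=\lceil n^{1/(2a+1)}\rceil$ and unit sojourn times. Add a reward bit $g_t\in\{-1,1\}$ to the state. At each epoch, with probability $\varrho=\min\{1,2(a+1)/\tau\}$, the bit is redrawn with mean $\varepsilon D_t$. Otherwise it is kept.

Compare $\varepsilon=0$ with $\varepsilon=c_1l^{-1/2}$. Since $J(\theta)=\varepsilon E_\theta D_t$, the gradients differ by
$$\varepsilon\,\partial_\theta E_\theta D_t\gtrsim\sqrt\tau\,l^{-a}\gtrsim\sqrt\tau\,n^{-\gamma_1}.$$
In the coupling above, the bits agree after the first redraw at which the devices agree. Hence, for $j>\tau$, (D.2) gives
$$d(j)\le(1-\varrho)^{j/2}+4L\chi\,\mathbf 1\{j\le4L\}\le(\tau/j)^a.$$
Both models thus satisfy Assumptions 1–4.

Suppose first that the device is hidden, while the actions, redraw times and bits are observed. Let $\Lambda$ be the likelihood ratio of the second model to the first. Let $D'$ be a copy of $D$ with the same actions and independent signals. Then
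$$E_{\varepsilon=0}[\Lambda^2]=E\prod_t(1+\varepsilon^2D_tD'_t).$$
The product is over the redraws in $[1,T]$ and the last redraw at or before time $0$. The factor for the latter is at most $1+c_1^2$.

Divide time into blocks of length $L$. Let $I_j$ indicate that both devices receive a signal somewhere in blocks $j-2,j-1,j$. Averaging over the redraw times, and using $\varrho\varepsilon^2L\le1$ for small $c_1$, gives
$$E_{\varepsilon=0}[\Lambda^2]\le(1+c_1^2)\,E\exp\Big(\sum_{j=1}^{\lceil T/L\rceil}I_j\Big).$$
We have $EI_j\le9c_1^2l^{-2a}$, and the $I_j$ in each residue class modulo $3$ are independent. By Hölder's inequality, the Kullback–Leibler divergence satisfies
$$\mathrm{KL}\le\log E_{\varepsilon=0}[\Lambda^2]\le c_1^2+3e^3c_1^2\,l^{-2a}\lceil T/L\rceil\le k/10$$
for small $c_1$, because $l^{-2a}\lceil T/L\rceil\le k+1$. The two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}\ge\frac12\delta^{1/10}$ [15, Chapter 2].

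To make the state observable, we use random relabeling, a standard device in lower bounds with large observation spaces; see, for example, [14]. At each epoch draw an independent uniform index $\iota_t\in\{1,\dots,10(T+1)^2\}$. For each index $\iota$, fix a permutation $\Pi_\iota$ of the device states. The observed state consists of $\iota_t$, the image of the device state under $\Pi_{\iota_t}$, and the bit. Every choice of permutations gives a fully observed SMDP with the same gradient and the same mixing bound.

Now choose the permutations independently and uniformly. With probability at least $9/10$, no index repeats. Given distinct indices, the permuted labels are uniform and independent of the actions and bits, so they carry no information. Some model and some choice of permutations therefore have testing error at least $\frac9{40}\delta^{1/10}>\delta$.

An estimator with error below half the gap between the gradients gives a correct test. This proves the bound with exponent $\gamma_1$, and completes the proof. □

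**Proof of Theorem 5:** Let $\Sigma=(T^{-1}\sum_tz_t^2)^{1/2}$, and let $\sigma$ be a median of $\Sigma$. The law of $\Sigma$ is the same in both models below, since it depends only on the actions. Both models have $J=0$.

In the first model, the states are independent uniform reward bits, unaffected by the actions, and the sojourn times equal one. Then $\nabla J=0$. Given the actions, $\Delta$ is a Rademacher sum with variance $\Sigma^2/T$ and fourth moment at most $3\Sigma^4/T^2$. The Paley–Zygmund inequality gives
$$\Pr\Big(|\Delta|\ge\frac{\sigma}{2\sqrt T}\Big)\ge\frac12\cdot\frac3{16}>\frac1{11}.\tag{D.3}$$

The second model is the construction for $\gamma_2$, with $g_t=D_t$, $\tau=1$ and $L=\max\{1,\lceil(16\sigma)^2\rceil\}$. Put
$$w'=w(L\chi)^{-1/p}/m\asymp L^{-a'}.$$
By (D.1), $\nabla J\ge w'\sqrt L/4$. The phase is independent of the actions, so $E[|\Delta|\mid\text{actions}]\le w'\Sigma$. With probability at least $1/4$, we therefore have $|\Delta|\le2w'\sigma\le w'\sqrt L/8$. On that event,
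$$|\Delta-\nabla J|\gtrsim(1+\sigma)^{1-2a'}.\tag{D.4}$$

Use (D.3) if $\sigma\ge T^{1/(4a')}$, and (D.4) otherwise. In either case the error is $\gtrsim T^{-1/2+1/(4a')}$. □
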